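# Weak Regression Suffices for Planning with a Simulator in Finite-Action Markovian Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract—** Performance bounds for fitted Q-iteration need a function class that represents Bellman backups almost exactly. A fixed approximation error leaves a loss that more samples do not remove. We show that this loss can be avoided when a simulator is available at decision time. We consider discounted problems with finitely many actions and arbitrary bounded rewards, and a known class of [−1,1]-valued functions that contains the next-state expectation of every function bounded by one. Suppose that its fat-shattering dimension is finite at a single scale α < 1. Then the optimal action values of a given state can be estimated to any accuracy ε with a number of simulator calls polynomial in that dimension, in 1/ε and in the effective horizon. The degree depends only on α and the number of actions, and is optimal up to a factor O(1/(1−α)). In particular, a fixed ball in the Hilbert space of a bounded kernel suffices if it approximates these expectations with any uniform error below one, which is the error of the zero function. For convex symmetric classes that contain the constant one, our condition is also necessary.

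## I. INTRODUCTION

Regularized regression balances two errors. A small function class is easy to estimate but approximates its target poorly, so the class must grow if the total error is to vanish. Farahmand et al. [1] carried this balance over to planning. They solved each step of fitted Q-iteration [2] by penalized least squares in a reproducing kernel Hilbert space (RKHS) containing the backups, and asked what performance a finite budget can buy. Behind their analysis lies a more basic question: how good must a function class be at regression in order to be useful for planning?

The literature suggests that it must be very good. The bounds for fitted value iteration [3], approximately linear models [4] and classes of bounded eluder dimension [5] contain an approximation term that does not decrease with the budget. Du et al. [6] showed that even accurate features can leave planning exponentially hard. The simulator-based guarantees of [7] and [8] have no such term, but assume that the model or the optimal value function is represented exactly. One can also dispense with function approximation and search from the current state [9]. The cost can then be made polynomial in 1/ε, but the degree diverges as the discount factor γ tends to one [10]. See [11], [12] for recent work on planning at a single state.

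In this work we show that the class need only be better than trivial. Let $\mathcal F$ be a class of $[-1,1]$-valued functions that contains the next-state expectation of every function bounded by one. Suppose that its fat-shattering dimension at one scale $\alpha<1$ is at most $d$, and that there are $M$ actions. Our main result, Theorem 4, estimates the optimal action values of a given state to accuracy $\varepsilon$ with at most

$$
\Big(\frac{dM}{\alpha}\Big)^{c}\Big(\frac{2}{(1-\alpha)(1-\gamma)\varepsilon}\Big)^{cD},
\qquad D=1+\frac{\ln M}{(1-\alpha)\ln(1/\alpha)}
\tag{1}
$$

simulator calls, where $c$ is universal. The bounded rewards are arbitrary, the optimal value function may be far from $\mathcal F$, and no concentrability is assumed.

For convex symmetric classes containing the constant one, the condition is also necessary for planning at polynomial cost (Corollary 7). Distribution-free agnostic regression is possible exactly when the fat-shattering dimension is finite at *every* scale [13], [14]. In our setting, planning at polynomial cost is possible exactly when it is finite at *some* scale below one. This is consistent with [6], whose features do not approximate the expectations of all bounded functions.

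Our algorithm is a form of fitted Q-iteration whose iterates are shallow lookahead searches with learned corrections to the rewards. An ordinary search of depth $k$ shrinks an error by $\gamma^k$. We regress the error made at each level of the search and add the result to the level above. If each regression has relative error $\rho<1$, the error shrinks by $(\gamma\rho)^k$. A depth logarithmic in the horizon is therefore enough.

Several earlier ideas are close to ours. Zanette [15] uses a relative Bellman approximation error below one, but assumes realizability. Adaptive aggregation [16] and operator splitting value iteration [17] use an inexact model to accelerate convergence to the exact solution, but apply the true Bellman operator at all states. Brukhim et al. [18] boost weak policy learners under completeness and distribution mismatch conditions. Among our tools, Lemma 1 is a nested multilevel Monte Carlo bound of a known kind [19], [20], [10]. Lemma 2 is the halving argument of Alon et al. [21], applied to thresholds in the manner of [22]. Section VI borrows the restart scheme of [23] and the classical splitting of Markov chains [24].

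## II. BACKGROUND AND NOTATION

We consider a Markovian decision problem (MDP) with state space $\mathcal X$, a finite set of $M\ge2$ actions, transition kernel $P$, mean reward $r$ and discount factor $\gamma\in(0,1)$.

**Assumption A1** $\mathcal X$ is a standard Borel space and the rewards lie in $[0,1-\gamma]$.

With this normalization all values lie in $[0,1]$. We write $\mu(f)=\int f\,d\mu$. For $z=(x,a)$, let $P_z=P(\cdot|x,a)$ and $Pf(z)=P_z(f)$. Define

$$
V_Q(x)=\max_aQ(x,a),\qquad TQ=r+\gamma PV_Q,\qquad \Gamma f(x)=\max_aPf(x,a).
$$

The optimal action-value function $Q^*$ is the fixed point of $T$. The operator $\Gamma$ is monotone, subadditive and positively homogeneous, and it fixes constants. By backward induction, $\Gamma^tf(x)$ is the maximum of $\mathbb Ef(X_t)$ over deterministic time-dependent Markov policies started at $x$. We write $[y]_u^v$ for the truncation of $y$ to $[u,v]$, and RMS for root mean square.

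A *planner* receives a state $x_0$ and an accuracy $\varepsilon\in(0,1)$. It may call a simulator with any action, at $x_0$ or at any state returned earlier. Each call returns an independent sample of the reward and the next state. The planner is *$\varepsilon$-accurate* if its output satisfies

$$
\mathbb E\max_a|\hat Q(a)-Q^*(x_0,a)|\le\varepsilon .
$$

The action maximizing $\hat Q$ then has expected advantage at least $-2\varepsilon$. Running the planner afresh at every visited state thus gives a policy whose loss is at most $2\varepsilon/(1-\gamma)$.

Let $\mathcal F$ be a known class of $[-1,1]$-valued functions on a domain that contains $\mathcal X$. To ensure measurability, we assume that $\{(x_1,\dots,x_n):\exists h\in\mathcal F\ \forall i,\ h(x_i)\in I_i\}$ is measurable for all intervals $I_1,\dots,I_n$.

**Assumption A2** For every action $a$ and every measurable $f:\mathcal X\to[-1,1]$, the function $Pf(\cdot,a)$ agrees on $\mathcal X$ with a member of $\mathcal F$.

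This is the closure assumption of [5] with the reward left out.

Points $x_1,\dots,x_n$ are *$\alpha$-shattered* if there are numbers $c_i$ such that, for every $\omega\in\{-1,1\}^n$, some $h\in\mathcal F$ has $\omega_i(h(x_i)-c_i)>\alpha$ for all $i$. The fat-shattering dimension $\mathrm{fat}_\alpha(\mathcal F)$ is the supremum of such $n$. It is always zero at $\alpha=1$.

*Misspecified models.* Suppose that every $Pf(\cdot,a)$ with $|f|\le1$ is within $\zeta\in(0,1)$, in the supremum norm, of a member of a class $\mathcal G$. Then A2 holds with $\mathcal F$ the set of $[-1,1]$-valued functions within $\zeta$ of a member of $\mathcal G$. A set that is $\alpha$-shattered by $\mathcal F$ is $(\alpha-\zeta)$-shattered by $\mathcal G$.

If $\mathcal G$ is a linear space, it follows that $\mathrm{fat}_\zeta(\mathcal F)\le\dim\mathcal G$. If $\mathcal G$ is the ball of radius $L$ in an RKHS whose kernel is bounded by one, averaging over $\omega$ gives $n(\alpha-\zeta)\le\mathbb E\sup_{g\in\mathcal G}\sum_i\omega_ig(x_i)\le L\sqrt n$. Hence

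$$
\mathrm{fat}_\alpha(\mathcal F)\le L^2/(\alpha-\zeta)^2\qquad(\zeta<\alpha<1).
\tag{2}
$$

For instance, (2) applies to $P=(1-\zeta)P'+\zeta P''$ whenever the backups of $P'$ lie in the ball. The component $P''$ can be arbitrary, even if it carries most of the mass.

## III. ALGORITHM

Let $u_0,\dots,u_{k-1}$ be state-action functions that can be evaluated without the simulator, and put

$$
Q_0=0,\qquad Q_{i+1}=[TQ_i+u_i]_0^1 .
\tag{3}
$$

We call $Q_k$ a *lookahead function of depth $k$*. It is stored as the list of its corrections $u_i$. Applying $T$ to it appends a zero correction and increases the depth by one. Its values are obtained by simulation.

*Lemma 1:* For $\eta\in(0,1]$, a lookahead function of depth $k$ can be estimated at any pair $z$ with RMS error at most $\eta$, using at most $8(30M)^{3k}\eta^{-3}$ calls.

*Proof:* We construct estimates $\hat Q_{i,l}(z)$ of $Q_i(z)$ that have RMS error at most $2^{-l}$ and use at most $(30M)^{3i}8^l$ calls. If $i=0$ or $l=0$, return zero.

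Suppose the estimates are available for $i$. Then $\hat V_j(x)=\max_a\hat Q_{i,j}(x,a)$ estimates $V_{Q_i}(x)$ with RMS error at most $\sqrt M2^{-j}$. Given $l\ge1$, let $J$ be the least integer with $2^J\ge2^{l+1}\sqrt M$. For $j=1,\dots,J$, average $27\cdot6^{J-j}$ independent copies of $\hat V_j(X')-\hat V_{j-1}(X')$, where $X'\sim P_z$.

The sum of these averages estimates $PV_{Q_i}(z)$ with bias at most $\sqrt M2^{-J}\le2^{-l-1}$. Its variance is at most

$$
\sum_{j=1}^J\frac{9M4^{-j}}{27\cdot6^{J-j}}\le M4^{-J}\le4^{-l-1}.
$$

Estimate $r(z)$ from $4^l$ further calls, with variance at most $4^{-l-1}$, and substitute both estimates into (3). The mean squared error is at most $3\cdot4^{-l-1}$. Since $8^J\le64M^{3/2}8^l$, the number of calls is at most

$$
4^l+\sum_{j=1}^J27\cdot6^{J-j}\cdot3M(30M)^{3i}8^j
\le4^l+324M(30M)^{3i}8^J\le(30M)^{3i+3}8^l .
$$

Finally, take $l=\lceil\log_2(1/\eta)\rceil$. ∎

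The algorithm is shown in Fig. 1. The routine Fit returns a $[-1,1]$-valued function. It sees its target only through noisy labels at states drawn from $\nu$.

```
LookaheadFittedQ(ν, ρ, k, K)
// ν: sampling distribution   ρ: tolerated relative error, 0 < ρ < 1
// k: depth                   K: number of rounds
Q ← 0
repeat K times
    U_0 ← 0
    for i = 0 to k−1 do
        σ_i ← (γρ)^i
        W_i ← T^i Q
        f_i ← (V_{W_i} − V_{U_i})/σ_i, truncated to [−1,1]
        g_i(·,a) ← Fit(Pf_i(·,a), ν) for every action a
        U_{i+1} ← T U_i + γ σ_i g_i, truncated to [0,1]
    end for
    Q ← U_k
return Q
```

Fig. 1. Fitted Q-iteration over lookahead functions.

Each round replaces $T^kQ$, which has depth at most $2k$, by a function of depth $k$. The depth therefore does not grow with the number of rounds.

A label for $Pf_i(z)$ with RMS error $\eta\le1$ is produced as follows. Draw $\lceil4/\eta^2\rceil$ next states from $P_z$. At each of them, estimate $W_i$ and $U_i$ for every action with RMS error $\eta\sigma_i/(4\sqrt M)$. Substitute the estimates into $f_i$ and average. Sampling and substitution each contribute an RMS error of at most $\eta/2$. The label lies in $[-1,1]$, and by Lemma 1 its cost in calls is at most

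$$
(30M)^{6k+3}\eta^{-5}\sigma_i^{-3}.
\tag{4}
$$

## IV. ERROR PROPAGATION

In the usual analysis [1], [3], the whole regression error propagates. Here only the part above $\rho$ does. Define the *excess error* of a step of the inner loop by

$$
\xi(x)=\max_a\big(|g_i(x,a)-Pf_i(x,a)|-\rho\big)_+ .
$$

There are $H=kK$ steps in all. Number their excess errors backwards as $\xi_0,\dots,\xi_{H-1}$, so that $\xi_0$ belongs to the last step. We call $\nu$ a *$(C,\tau)$-cover* if

$$
\Gamma^tf(x_0)\le C\nu(f)+\tau
\quad\text{for all }0\le t<H\text{ and all measurable }f:\mathcal X\to[0,1].
\tag{5}
$$

*Theorem 1 (Error propagation):* Assume A1 and let $\nu$ be a $(C,\tau)$-cover. The function returned in Fig. 1 satisfies

$$
\max_a|Q(x_0,a)-Q^*(x_0,a)|\le\gamma^H+\frac{(\gamma\rho)^k+2\tau}{1-\gamma}+C\sum_{t<H}\gamma^t\nu(\xi_t).
$$

*Proof:* Fix a round, write $\xi^{(i)}$ for the excess error of its $i$th step, and extend the definitions of $W_i$ and $\sigma_i$ to $i=k$. Put

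$$
F_i(x)=\big(\max_a|W_i(x,a)-U_i(x,a)|-\sigma_i\big)_+ .
$$

Then $F_0=0$. The definition of $f_i$ gives $|V_{W_i}-V_{U_i}-\sigma_if_i|\le F_i$. Since $W_{i+1}=TW_i$ takes values in $[0,1]$, truncation cannot increase the distance to it. Thus

$$
\begin{aligned}
|W_{i+1}-U_{i+1}|&\le\gamma\,|P(V_{W_i}-V_{U_i})-\sigma_ig_i|\\
&\le\gamma PF_i+\gamma\sigma_i|Pf_i-g_i|\\
&\le\gamma\Gamma F_i+\sigma_{i+1}+\xi^{(i)} .
\end{aligned}
$$

Hence $F_{i+1}\le\gamma\Gamma F_i+\xi^{(i)}$.

Let $e$ and $e'$ denote the function $\max_a|Q-Q^*|$ before and after the round. We have $\max_a|W_k-Q^*|\le(\gamma\Gamma)^ke$, and so

$$
e'\le(\gamma\Gamma)^ke+\sigma_k+\sum_{i<k}(\gamma\Gamma)^{k-1-i}\xi^{(i)} .
$$

Initially $e\le1$. After $K$ rounds the error is therefore at most

$$
\gamma^H+\frac{\sigma_k}{1-\gamma^k}+\sum_{t<H}\gamma^t\Gamma^t\xi_t .
$$

Evaluate this at $x_0$ and apply (5) to $\xi_t/2\in[0,1]$. ∎

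The next two sections supply a regression method with small excess error and a cover.

## V. REGRESSION AT A SINGLE SCALE

In this section and the next, suppose that $\mathrm{fat}_\alpha(\mathcal F)\le d$, where $0<\alpha<1$ and $d\ge1$. Set

$$
\rho=\sqrt\alpha,\qquad\Delta=\frac{\rho-\alpha}{6},\qquad\beta=\alpha+2\Delta,\qquad
\mathcal L(n)=\frac{2d}{\Delta}\log_2^2(n+1).
$$

Note that $\rho=\beta+4\Delta$. Given points $x_1,\dots,x_n$, call $y\in[-1,1]^n$ *admissible* if some $h\in\mathcal F$ has $|y_i-h(x_i)|\le\Delta$ for all $i$.

*Lemma 2:* For any points $x_1,\dots,x_n$ the following hold.

(a) There is a rule that computes $\hat y_i\in[-1,1]$ from $x_1,\dots,x_n$ and $y_1,\dots,y_{i-1}$ such that, for every admissible $y$,

$$
\sum_i(|\hat y_i-y_i|-\beta)_+\le2d\log_2(n+1).
$$

(b) There is a set $\mathcal C(x_1,\dots,x_n)\subset[-1,1]^n$ with $\ln|\mathcal C|\le\mathcal L(n)$ such that every admissible $y$ is within $\beta$ of a member of $\mathcal C$ in the maximum norm.

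*Proof:* Consider the thresholds $c_j=-1+j\Delta$ for $1\le j\le2/\Delta$, and fix one of them. Encode $y$ by a word $w$. Put $w_i=1$ if $y_i>c_j+\alpha+\Delta$, put $w_i=0$ if $y_i<c_j-\alpha-\Delta$, and put $w_i=*$ otherwise.

For a set $\mathcal W$ of words, let $s(\mathcal W)$ count the index sets on which $\mathcal W$ realizes every binary pattern. The empty index set counts if $\mathcal W\neq\emptyset$. Start with the words of all admissible vectors. Every counted index set gives $\alpha$-shattered points, so initially $s(\mathcal W)\le(n+1)^d$.

At position $i$, let $\mathcal W_0$ and $\mathcal W_1$ consist of the current words whose $i$th letter is 0 and 1, respectively. An index set counted for either one excludes $i$ and is counted for $\mathcal W$. If it is counted for both, its union with $\{i\}$ is also counted for $\mathcal W$. Hence

$$
s(\mathcal W_0)+s(\mathcal W_1)\le s(\mathcal W).
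$$

Predict the bit $b_{ij}$ with the larger count, breaking ties in favor of 0. Call the prediction a *mistake* if $w_i$ is the opposite bit. After a mistake, replace $\mathcal W$ by $\mathcal W_{w_i}$. Otherwise leave it unchanged. Each mistake at least halves $s$, and the word of an admissible $y$ is never removed. There are thus at most $d\log_2(n+1)$ mistakes.

Let $\tilde b_{ij}$ be the predicted bits with the mistakes flipped. They agree with $w$ wherever $w_i\ne*$, and they are determined by the positions of the mistakes. Run this procedure for every threshold and put

$$
\hat y_i=-1+\Delta\sum_jb_{ij},\qquad\tilde y_i=-1+\Delta\sum_j\tilde b_{ij}.
$$

The bit $\tilde b_{ij}$ is 1 when $c_j<y_i-\alpha-\Delta$ and 0 when $c_j>y_i+\alpha+\Delta$. Therefore $|\tilde y_i-y_i|\le\beta$. Also $\sum_i|\hat y_i-\tilde y_i|\le2d\log_2(n+1)$, which proves (a).

Each threshold has at most $(n+1)^{d\log_2(n+1)}$ possible sets of mistakes. Taking $\mathcal C$ to be the set of all $\tilde y$ arising from admissible vectors proves (b). ∎

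We now specify Fit. Draw $X_1,\dots,X_N$ independently from $\nu$ and label them independently, with RMS error at most $\Delta/N$. Choose $I$ uniformly from $\{1,\dots,N\}$. Define $g(x)$ as the prediction of Lemma 2(a) at position $I$ when $X_I$ is replaced by $x$. Evaluating $g$ needs no simulation.

*Theorem 2 (Regression bound):* For every $\nu$ and every target $h\in\mathcal F$,

$$
\mathbb E\,\nu\big((|g-h|-\rho)_+\big)\le\frac{4d\log_2(N+1)}{N}.
$$

*Proof:* Given $I=i$, the point $X_i$ is independent of $g$, and $g(X_i)=\hat y_i$. The left side therefore equals

$$
\mathbb E\,\frac1N\sum_i(|\hat y_i-h(X_i)|-\rho)_+ .
$$

By Chebyshev's inequality, all labels are within $\Delta$ of their targets with probability at least $1-1/N$. On that event, Lemma 2(a) bounds the average by $2d\log_2(N+1)/N$, because $\rho\ge\beta+\Delta$. On the complement the average is at most 2. ∎

## VI. FINDING A SAMPLING DISTRIBUTION

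The analysis in [1] takes a suitable sampling distribution as given. We construct one from short random walks, started at $x_0$ and at a small list of *anchors* $z_i=(x_i,a_i)$, $1\le i\le n$. Assume A1 and A2. Define the *novelty* of a pair $z$ as the total mass of the measure

$$
\Big(P_z-\sum_{i=1}^nP_{z_i}\Big)_+ .
$$

Let $n_0$ be the least positive integer with $n_0\Delta^2\ge2\mathcal L(n_0)$, and let $n_*=Mn_0$.

*Lemma 3:* If every anchor has novelty greater than $\beta+\Delta$ relative to its predecessors, there are fewer than $n_*$ anchors.

*Proof:* Otherwise some $n_0$ anchors share an action. Relabel them in order as $z_1,\dots,z_{n_0}$, and let $p_i$ be the densities of $P_{z_i}$ with respect to a common measure. Each one increases $\int\max_ip_i$ by more than $\beta+\Delta$. For independent uniform signs $\omega_i$, Jensen's inequality gives

$$
n_0(\beta+\Delta)<\int\max_ip_i\le\mathbb E\int\Big|\sum_i\omega_ip_i\Big|.
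$$

The last integral equals $\sum_i\omega_iPf(z_i)$ for $f=\mathrm{sign}\sum_i\omega_ip_i$. By A2, Lemma 2(b) and the sub-Gaussian maximal inequality, its expectation is at most

$$
n_0\beta+\mathbb E\max_{v\in\mathcal C}\sum_i\omega_iv_i
\le n_0\beta+\sqrt{2n_0\mathcal L(n_0)}\le n_0(\beta+\Delta).
$$

This is a contradiction. ∎

Novelty cannot in general be estimated from few samples, so we use a one-sided test. Suppose $n<n_*$. To test $z$, repeat the following independently for $j=1,\dots,b$. Choose one of the $n+1$ entries $z,z_1,\dots,z_n$ uniformly and draw its next state $Y_j$. Put $s_j=1$ if the first entry was chosen and $s_j=-1$ otherwise.

Each choice of one vector $v_a\in\mathcal C(Y_1,\dots,Y_b)$ per action defines a binary vector $G$ by

$$
G_j=\mathbf 1\{\max_av_{a,j}>\beta-1+2\Delta\}.
$$

The test *rejects* if one of these vectors satisfies

$$
\frac{n+1}{b}\sum_js_jG_j>\beta+3\Delta .
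\tag{6}
$$

Let $P_{\rm u}$ be the transition kernel under uniformly random actions. Define

$$
\theta=\rho(2-\rho)<1,\qquad
\Lambda=\frac{M^2}{\Delta}\sum_{i=1}^n\delta_{x_i}P_{\rm u}^2,\qquad
p=2\exp\Big(M\mathcal L(b)-\frac{b\Delta^2}{2n_*^2}\Big).
$$

*Lemma 4:* Suppose that $p\le1/2$.

(a) A pair with novelty at most $\beta+\Delta$ is rejected with probability at most $p$.

(b) If $z$ is rejected with probability less than $1/2$, then every measurable $E\subset\mathcal X$ satisfies

$$
P_z(\Gamma\mathbf 1_E)\le\theta+\Lambda(E).
\tag{7}
$$

*Proof:* (a) Let $\bar s(y)=\mathbb E[s_j\mid Y_j=y]$. The novelty of $z$ equals $(n+1)\mathbb E\,\bar s(Y_j)_+$. Given the states $Y_j$, the signs are independent, and there are at most $e^{M\mathcal L(b)}$ vectors $G$, all determined by the states.

Apply Hoeffding's inequality conditionally to each $G$, and once more to the variables $\bar s(Y_j)_+$. With probability at least $1-p$, every $G$ satisfies

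$$
\frac{n+1}{b}\sum_js_jG_j\le\frac{n+1}{b}\sum_j\bar s(Y_j)_++\Delta\le\beta+3\Delta .
$$

(b) Fix $E$ and put $q=\Gamma\mathbf 1_E$. By A2 and Lemma 2(b), we can choose $v_a$ within $\beta$ of $2P(E|\cdot,a)-1$ on the sample. Then $\max_av_{a,j}$ is within $\beta$ of $2q(Y_j)-1$, so

$$
\mathbf 1\{q(Y_j)>\rho\}\le G_j\le\mathbf 1\{q(Y_j)>\Delta\}.
$$

For this $G$, the left side of (6) is at least

$$
\frac{n+1}{b}\sum_j\Big(\mathbf 1\{s_j=1,\ q(Y_j)>\rho\}-\mathbf 1\{s_j=-1,\ q(Y_j)>\Delta\}\Big).
$$

The summands are independent, and the expression has mean $P_z(q>\rho)-\sum_iP_{z_i}(q>\Delta)$. If this mean exceeded $\rho=\beta+4\Delta$, Hoeffding's inequality would give rejection with probability at least $1-p\ge1/2$. It is therefore at most $\rho$. By Markov's inequality,

$$
P_z(q)\le\rho+(1-\rho)P_z(q>\rho)\le\theta+\frac1\Delta\sum_iP_{z_i}(q).
$$

Finally, $P_{z_i}(q)\le M^2(\delta_{x_i}P_{\rm u}^2)(E)$. ∎

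Given $\tau\in(0,1)$, let $\ell$ be the least integer with $\theta^\ell\le\tau/(2H)$, and put

$$
C=\frac{n_*(2\ell+1)M^{2\ell}}{\Delta},\qquad
m=\Big\lceil\frac{4HC}{\tau}\ln\frac{2n_*}{\tau}\Big\rceil .
$$

Let $b$ be the least positive integer for which $p\le\tau/(2n_*mM)$.

The construction starts with no anchors and makes at most $n_*$ passes. In each pass, $\nu$ is the uniform mixture of the laws $\delta_{x_i}P_{\rm u}^j$ over $0\le i\le n$ and $0\le j\le2\ell$. Draw $m$ independent states from $\nu$ and test every action at each, always with fresh samples. At the first rejection, append the rejected pair to the anchors and start a new pass. If a pass has no rejection, or is the last one allowed, return its $\nu$. The construction uses at most $n_*m(2\ell+Mb)$ calls.

*Theorem 3 (Cover):* Under A1, A2 and $\mathrm{fat}_\alpha(\mathcal F)\le d$, the returned distribution is a $(C,\tau)$-cover with probability at least $1-\tau$.

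*Proof:* By Lemma 4(a) and a union bound, with probability at least $1-\tau/2$ every appended pair has novelty greater than $\beta+\Delta$. Lemma 3 then shows that some pass has no rejection.

For the anchors of a given pass, let $B$ be the set of states at which some action is rejected with probability at least $1/2$. The pass has no rejection with probability at most $(1-\nu(B)/2)^m$. This is at most $\tau/(2n_*)$ if $\nu(B)>\tau/(2HC)$. So, with probability at least $1-\tau$, the final pass satisfies

$$
\nu(B)\le\frac{\tau}{2HC}.
$$

We show that this implies (5).

Fix a policy $(\pi_t)$. Let $\Pi_t(x,\cdot)=\mathbf 1\{x\notin B\}P(\cdot|x,\pi_t(x))$ be its kernel stopped on $B$, and let $\mu_t=\delta_{x_0}\Pi_0\cdots\Pi_{t-1}$. For any measure $\mu$ of mass at most one, (7) gives

$$
(\mu\Pi_t\Pi_{t+1})(E)\le\theta\,\mu(\mathcal X)+\Lambda(E)\quad\text{for all }E.
$$

Hence $\mu\Pi_t\Pi_{t+1}\le\Lambda+\mu'$, where $\mu'=(\mu\Pi_t\Pi_{t+1}-\Lambda)_+$ has mass at most $\theta\mu(\mathcal X)$.

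For $t\ge2\ell$, apply this decomposition $\ell$ times, first to $\mu_{t-2\ell}$ and then to the successive remainders. Since each $\Pi_s\le MP_{\rm u}$, we obtain for $0\le f\le1$

$$
\mu_t(f)\le\sum_{j<\ell}M^{2j}(\Lambda P_{\rm u}^{2j})(f)+\theta^\ell\le C\nu(f)+\theta^\ell .
$$

For $t<2\ell$ the same bound follows from $\mu_t\le M^t\delta_{x_0}P_{\rm u}^t\le C\nu$. In particular, $\mu_t(B)\le\tau/H$. For the process that is not stopped and for $t<H$,

$$
\mathbb Ef(X_t)\le\mu_t(f)+\sum_{s<t}\mu_s(B)\le C\nu(f)+\tau .
$$

Maximizing over policies proves (5). ∎

## VII. PERFORMANCE BOUNDS

*Theorem 4 (Main result):* Assume A1 and A2, and suppose that $\mathrm{fat}_\alpha(\mathcal F)\le d$ for known $\alpha\in(0,1)$ and $d\ge1$. For every $\varepsilon\in(0,1)$ there is an $\varepsilon$-accurate planner whose number of simulator calls never exceeds (1).

*Proof:* Put $\tau=(1-\gamma)\varepsilon/7$ and $K=\lceil\ln(1/\tau)/(1-\gamma)\rceil$. Let $k$ be the least integer with $(\gamma\rho)^k\le\tau$. Construct $\nu$ as in Section VI. Run Fig. 1 with the least $N$ such that

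$$
\frac{4Md\log_2(N+1)}{N}\le\frac{\tau}{C}.
$$

Then estimate each $Q(x_0,a)$ by Lemma 1 with RMS error $\tau/M$.

Each $f_i$ is bounded by one, whatever happened earlier in the run. Its backups therefore belong to $\mathcal F$. Applying Theorem 2 conditionally on the past and summing over actions gives $\mathbb E\nu(\xi_t)\le\tau/C$. The failure of the cover and the final estimation each add at most $\tau$ to the expected error. By Theorem 1, the total is at most

$$
\tau+\frac{4\tau}{1-\gamma}+2\tau\le\varepsilon .
$$

It remains to count calls. The fits need $HMN$ states from $\nu$, each costing at most $2\ell$ calls, and as many labels. The cost of a label is given by (4), with $\eta=\Delta/N$ and $\sigma_i>\tau$. Since $\log_2^2(n+1)=O(\sqrt n)$, the quantities $n_*,C,m,b,N$ and the total cost are bounded by a universal polynomial in

$$
d,\quad M,\quad1/\Delta,\quad1/\tau,\quad M^k,\quad M^\ell .
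$$

Here we used $30M\le M^6$, $k\le M^k$, $\ell\le M^\ell$ and $K\le\tau^{-2}$.

Let $R=2/((1-\alpha)(1-\gamma)\varepsilon)$. We have

$$
\frac1\Delta\le\frac{12}{\alpha(1-\alpha)},\qquad k\le1+\frac{2\ln(1/\tau)}{\ln(1/\alpha)} .
$$

Thus $2H/\tau\le R^{O(1)}$ and $M^{k-1}\le R^{O(D)}$. The power series of $\ln(1/\rho)$ in $1-\rho$ gives

$$
\ln\frac1\theta\ge\ln\frac1\rho-(1-\rho)\ge\frac{1-\rho}{2}\ln\frac1\rho\ge\frac{1-\alpha}{8}\ln\frac1\alpha .
$$

Hence $M^{\ell-1}\le R^{O(D)}$ as well, which proves (1). ∎

Theorem 4 counts simulator calls, and the rule of Lemma 2 need not be computationally efficient. For kernels, the computation is also polynomial if a sampling distribution with bounded concentrability is supplied.

*Corollary 5 (Kernel classes):* Assume A1. Let $\mathcal H$ be a separable RKHS whose kernel is measurable and bounded by one. Suppose that every $Pf(\cdot,a)$ with $|f|\le1$ is uniformly within $\zeta\in(0,1)$ of a function of $\mathcal H$-norm at most $L$, where $L\ge1$.

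(a) The bound (1) holds with $\alpha=\sqrt\zeta$ and $d=\lceil L^2/(\sqrt\zeta-\zeta)^2\rceil$.

(b) Suppose also that the planner can draw states from a distribution $\nu_0$ and simulate from them. Suppose that under every policy started at $x_0$, the law of $X_t$ is at most $C_0\nu_0$ for all $t\ge1$, with $C_0$ known. Then $\varepsilon$-accuracy needs at most

$$
(LC_0M)^c\Big(\frac{2}{(1-\gamma)\varepsilon}\Big)^{c\,\left(1+\frac{\ln M}{\ln(1/(\gamma\zeta))}\right)}
$$

samples, kernel evaluations and arithmetic operations, for a universal $c$.

*Proof:* Part (a) follows from (2). For (b), the mixture $\nu=(\nu_0+\delta_{x_0})/2$ is a $(2C_0,0)$-cover. Take $\rho=\zeta$. Let Fit be $N$ steps of averaged stochastic subgradient descent in $\mathcal H$ on the loss $(|g(x)-y|-\zeta)_+$, followed by truncation to $[-1,1]$.

This loss is convex and 1-Lipschitz in $g$. With step size $L/\sqrt N$, the expected risk exceeds that of any function of norm at most $L$ by at most $L/\sqrt N$ [25, Ch. 14]. Labels with RMS error $N^{-1/2}$ change each risk by at most $N^{-1/2}$. Therefore $\mathbb E\nu(\xi_t)\le M(L+2)/\sqrt N$.

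Choose $\tau,k,K$ as in Theorem 4, and choose $N$ to make this bound at most $\tau/(2C_0)$. The same error calculation applies. Each fit takes $O(N^2)$ operations once its labels are available. Lemma 1 takes $O(N+M)$ operations per simulator call. The claim follows from (4) and $k\le1+\ln(1/\tau)/\ln(1/(\gamma\zeta))$. ∎

The radius $L$ does not depend on $\varepsilon$ or $\gamma$. One fixed comparison class serves for every accuracy and every horizon.

## VIII. LOWER BOUNDS

*Theorem 6:* The following bounds on the worst-case number of calls hold for every planner that is $\varepsilon$-accurate on all MDPs satisfying A1 and A2.

(a) Let $\alpha\in(0,1)$, and let $\mathcal F$ consist of the $[-1,1]$-valued functions on $\mathbb N$ that are uniformly within $\alpha$ of a constant. Thus $\mathrm{fat}_\alpha(\mathcal F)\le1$. For every $\gamma$ and arbitrarily small $\varepsilon$, the number of calls exceeds

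$$
\frac14\Big(\frac{1-\gamma}{8\varepsilon}\Big)^{\ln M/\ln(1/(\gamma\alpha))}.
$$

(b) Let $\mathcal F$ be convex and symmetric, contain the constant one, and have infinite fat-shattering dimension at every scale below one. For every integer $n\ge2$, with $\gamma=1-1/n$ and $\varepsilon=1/(128n)$, the number of calls exceeds $M^n/4$.

*Proof:* Let $\mathcal X$ be the complete $M$-ary tree of depth $n$, with root $x_0$, and fix $q\in(0,1)$. With probability $q$, action $a$ leads to the $a$th child, or stays in place at a leaf. Otherwise the next state is uniform on $\mathcal X$. The reward is either zero everywhere, or $1-\gamma$ at one leaf and zero elsewhere. The optimal value at the root is zero in the first case and at least $(1-\gamma)(\gamma q)^n$ in the second.

Suppose that $8\varepsilon\le(1-\gamma)(\gamma q)^n$ and that the planner makes at most $M^n/4$ calls. Under the zero reward, some leaf is queried with probability at most $1/4$. By Markov's inequality, the event $\max_a\hat Q(a)\ge4\varepsilon$ also has probability at most $1/4$. Now reward that leaf. The two runs coincide unless the leaf is queried, so the event has probability at most $1/2$. Accuracy requires probability at least $3/4$, a contradiction.

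It remains to choose $q$ and check A2. For (a), take $q=\alpha$ and $8\varepsilon=(1-\gamma)(\gamma\alpha)^n$. Every backup is within $q$ of a constant, as required.

For (b), take $q=\gamma$, so that $(\gamma q)^n\ge1/16$. Identify the nodes with an $\alpha$-shattered set, where $\alpha=1-2(1-q)/|\mathcal X|$. Let $h_\omega$ witness the sign pattern $\omega$. The function $(h_\omega-h_{-\omega})/2$ belongs to $\mathcal F$, has signs $\omega$, and exceeds $\alpha$ in absolute value at every node. No hyperplane can therefore separate a point of $[-\alpha,\alpha]^{\mathcal X}$ from the convex hull of these functions. So the restriction of $\mathcal F$ to $\mathcal X$ contains this cube.

Every transition probability is at least $(1-q)/|\mathcal X|$. Hence $|Pf|\le\alpha$ for each nonconstant $f\in\{-1,1\}^{\mathcal X}$. The two constant choices have backups $\pm1\in\mathcal F$. Convexity now gives A2. ∎

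By (a), a polynomial bound that holds for all $\gamma$ must have degree at least $\ln M/\ln(1/\alpha)$ in $1/\varepsilon$. Estimating a single Bernoulli mean already forces degree two. The degree in (1) is thus optimal up to a factor $O(1/(1-\alpha))$. Combining (b) with Theorem 4 gives the characterization.

*Corollary 7 (Characterization):* Fix $M\ge2$ and a convex symmetric class $\mathcal F$ of $[-1,1]$-valued functions that contains the constant one. The MDPs satisfying A1 and A2 admit $\varepsilon$-accurate planning with a number of calls polynomial in $1/\varepsilon$ and $1/(1-\gamma)$ if and only if $\mathrm{fat}_\alpha(\mathcal F)<\infty$ for some $\alpha<1$.

## IX. DISCUSSION

Under A2, the coarseness of the function class affects the degree of the polynomial cost but does not limit the attainable accuracy. Decision-time simulation is essential for this. Since the reward is arbitrary, no function fitted in advance can know it at unvisited states.

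Assumption A2 concerns all bounded functions, whereas [1] assumes smoothness only along the iterates. With a finite dimension at a scale below one, it excludes deterministic systems that have infinitely many distinct successors, such as the robot arm studied there.

Three questions remain open. The factor $1/(1-\alpha)$ in the degree comes from Section VI, and we do not know whether it is needed. We also do not know whether the cover can be found in polynomial time for kernel classes. Finally, our planner returns to previously visited states, and it is not clear what can be achieved from trajectories alone.
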